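\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Weighted $\ell_1$-Minimization over Small Clusters:\\ Approximate Recovery in Arbitrary Dictionaries under a Support Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for weighted $\ell_1$-minimization use prior information to weaken a hypothesis on the matrix. We show that for approximate recovery, a probabilistic prior can replace that hypothesis. Let $D$ be any dictionary with $n$ columns. Let index $i$ enter the support of $x$ independently with known probability $P_i$, where $\sum_iP_i\le s$, and let the nonzero entries be chosen adversarially after the support is drawn. For each fixed integer $r\ge1$ we construct a weighted $\ell_1$ program over clusters of at most $r$ columns, of size $n^{O(r)}$. With probability $0.99$ it recovers $Dx$ to relative error $\varepsilon$ from
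\[
O\Big(\varepsilon^{-2}\Big[\textstyle\sum_iP_i\log(1/P_i)+s^{1+1/r}\log^2(2s)\Big]\Big)
\]
Gaussian measurements. For prediction in sparse linear regression with an arbitrary design and a random support, the same program lowers the best polynomial-time sample bound that we know of from quartic in $s$ to nearly linear. Both results follow from a structure theorem. After a change of the inner product in essentially $s^{1+1/r}$ directions, a random set of columns splits into nearly orthogonal clusters of size at most $r$. The exponent $1+1/r$ in this theorem is optimal. We do not obtain exact recovery.
\end{abstract}

\begin{center}
\textbf{Index Terms}
\end{center}
\vspace{-2mm}
\hspace{9mm} Compressed sensing, weighted $\ell_1$-minimization, coherent dictionaries, random supports

\section{Introduction}

A signal $f\in\R^d$ is sparse in a dictionary $D\in\R^{d\times n}$ if $f=Dx$ for a vector $x$ whose support $S$ is small. In compressed sensing one observes
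\begin{align}\label{model}
y=ADx+z,
\end{align}
where $A$ is an $m\times d$ measurement matrix and $\|z\|_2\le\epsilon$. In sparse linear regression $A$ is the identity, $D$ is the design matrix and $z$ is random. The measurement matrix can often be drawn at random, but the dictionary is dictated by the application. Its columns may be nearly parallel or nearly dependent. Then $AD$ fails the restricted isometry property (RIP), on which the analysis of $\ell_1$-minimization rests \cite{CRT}.

Often something is known about $S$ in advance. A flexible way to express this knowledge is a list of probabilities $P_i=\Prob(i\in S)$. Needell, Saab and Woolf \cite{NSW} convert such probabilities into weights $w_i$ and minimize $\sum_iw_i|x_i|$ subject to the data. They prove that accurate prior information relaxes the required bound on the restricted isometry constants. It is natural to ask whether the prior can remove the condition on the dictionary altogether, while keeping the number of measurements close to the entropy
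\[
H=\sum_{i=1}^nP_i\log(1/P_i).
\]

The obstacle is cancellation. The vector $Dx$ can be far shorter than its individual terms, so that $\|Dx\|_2$ does not control the weighted $\ell_1$ norm of $x$. A random support does not prevent this. If the columns form $N$ pairs of near duplicates, a random support of size $s$ contains a whole pair unless $N\gtrsim s^2$. This birthday effect suggests that a quadratic loss in $s$ is unavoidable.

We show that it can be avoided. For every dictionary, the prior determines an inner product in which all the cancellation on a random support takes place inside small clusters of columns. Weighting clusters along with single columns then gives a convex program whose sample complexity is nearly linear in $s$.

\subsection{Prior Work}

Weighted $\ell_1$-minimization with a support estimate was analyzed under the RIP in \cite{VL,FMSY} and under a null space property in \cite{MS}. The paper \cite{NSW} allows arbitrarily many distinct weights. Probabilistic priors and the choice of weights for Gaussian matrices are studied in \cite{KXAH,DJRV}. In all these works the signal is sparse in an orthonormal basis.

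For redundant dictionaries, $\ell_1$-analysis is accurate when $D^Tf$ is compressible \cite{CENR}, which need not hold when $x$ is sparse. Signal space greedy methods \cite{DNW} assume access to a near-optimal projection onto the sparse signals. For worst-case supports, finding sparse approximate representations is computationally hard \cite{FKT}.

A random set of columns is well conditioned if the dictionary has small coherence and small norm \cite{BT,Tropp}, and this leads to guarantees for the Lasso \cite{CP}. There are versions for prescribed blocks of columns \cite{BDC} and for non-uniform probabilities \cite{RS}. Our structure theorem is a statement of this kind with no hypothesis on coherence or norm. Its blocks are produced by the random support itself.

Kelner, Koehler, Meka and Rohatgi study changes of basis and enlarged feature sets for ill-conditioned regression, under structural assumptions on the design \cite{KKMR1,KKMR2,KKMR3}. In \cite{KKMR3} they also give evidence that about $s^2$ samples are needed in polynomial time when an unknown covariance may depend on the support. The work closest to ours is by Chandrasekaran, Meka and Stavropoulos \cite{CMS}. They introduced the setting of an arbitrary design, a uniformly random support and adversarial coefficients. They also introduced the strategy of fitting a low-dimensional part freely and controlling the rest in $\ell_1$, which we follow. Their sample bound is quartic in $s$, and they prove that the free part of any preconditioner of their type must have dimension $\Omega(s^2)$ on some designs.

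Several of our tools are standard. The change of inner product is a regularized subspace version of Tyler's iteration \cite{Tyler}, related to the radial isotropic position of Barthe and Forster \cite{Barthe,Forster}. Viewing a random set as a hard-core gas of clusters comes from statistical mechanics \cite{GK}. Lemma \ref{lem:weak} follows the decoupling scheme of \cite{BT,Tropp}. The penalty is a latent group norm in the sense of \cite{JOV}.

\subsection{Contribution}

Our main result is the structure theorem, Theorem \ref{thm:main}. Proposition \ref{prop:sharp} shows that its exponent is optimal, and Corollary \ref{cor:spread} extends it to a class of dependent priors. From it we derive guarantees for compressed sensing with Gaussian measurements, for fixed-design regression, and for prediction with a Lipschitz loss under any covariate distribution.

For independent priors and a constant failure probability, all three guarantees have sample complexity of order $H+s^{1+1/r}\log^2(2s)$ at constant accuracy, with a program of polynomial size for fixed $r$. Taking $r$ of order $\log s$ gives $H+s\log^4(2s)$ with a program of quasi-polynomial size. No condition number enters these sample bounds. The guarantees concern $Dx$ rather than $x$, and the sample size grows polynomially in the inverse accuracy.

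\subsection{Organization}

Section \ref{sec:existing} recalls the two results with which ours should be compared. Section \ref{sec:main} states and proves the structure theorem. Section \ref{sec:recovery} defines the weighted program and proves the recovery guarantees. Section \ref{sec:discussion} lists what remains open.

\section{Existing Results for Weighted $\ell_1$-Minimization and Random Supports}\label{sec:existing}

The restricted isometry constant $\delta_s$ of a matrix is the least number such that the matrix changes the squared length of every $s$-sparse vector by a factor in $[1-\delta_s,1+\delta_s]$. The main theorem of \cite{NSW} treats $D=I$ and $N$ disjoint support estimates, each with its own weight. It gives stable and robust recovery when
\[
\delta_{as}+\frac{a}{K_N^2}\,\delta_{(a+1)s}<\frac{a}{K_N^2}-1
\]
for a suitable $a>1$, where $K_N$ is an explicit function of the weights and of the sizes and accuracies of the estimates. Better prior information makes $K_N$ smaller. The condition nevertheless constrains every set of $(a+1)s$ columns.

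The following result has no such hypothesis. Here $\kappa$ is the largest value of $\sqrt m\,\|x\|_2/\|Dx\|_2$ over nonzero $s$-sparse vectors $x$.

\begin{thm}[Chandrasekaran, Meka and Stavropoulos \cite{CMS}]\label{thm:cms}
Let $D\in\R^{m\times n}$ have columns of norm at most $\sqrt m$, and let $S$ be a uniformly random set of size $s$. Let $y=Dx+z$, where $x$ is any vector supported on $S$ with $\|Dx\|_2\le\sqrt m$ and $z$ is centered and $\sigma$-sub-Gaussian. There is an algorithm, running in time polynomial in $m$, $n$, $\log\kappa$ and $1/\delta$, whose output satisfies
\begin{align}\label{cms}
\frac1m\|D(\hat x-x)\|_2^2\le\frac{C\sigma s\log\log\kappa}{\sqrt m}\Big(\frac{s}{\sqrt\delta}+\sqrt{\log n}\Big)
\end{align}
with probability $1-\delta$ over $S$ and probability $0.9$ over the remaining randomness.
\end{thm}

Thus constant error is reached at $m$ of order $(s^4+s^2\log n)(\log\log\kappa)^2$, whereas exhaustive search needs only $m$ of order $s\log n$.

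\section{Random Supports Split into Small Clusters}\label{sec:main}

\subsection{The Structure Theorem}

We state the theorem for an invertible matrix $B\in\R^{n\times n}$ with columns $b_1,\dots,b_n$. Its condition number $\kappa(B)$ will affect only the running time, and this lets us handle arbitrary dictionaries in Section \ref{sec:recovery}. For a symmetric matrix $0\preceq M\preceq I$, write $\|v\|_M=\|M^{1/2}v\|_2$. The number $\tr(I-M)$ measures in how many directions this seminorm differs from the Euclidean norm. We write $x_U$ for the restriction of $x$ to $U$, padded with zeros, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants.

\begin{definition}
A set $S\subset\{1,\dots,n\}$ is \emph{$r$-separable} for $(B,M)$ if it has a partition into sets $U_1,\dots,U_N$, each of size at most $r$, such that every $x$ supported on $S$ satisfies
\begin{align}\label{sep}
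\frac12\sum_{j=1}^N\|Bx_{U_j}\|_M^2\le\|Bx\|_M^2\le\frac32\sum_{j=1}^N\|Bx_{U_j}\|_M^2.
\end{align}
\end{definition}

Every subset of an $r$-separable set is $r$-separable. For $r=1$, condition (\ref{sep}) is a restricted isometry on $S$ after the columns are normalized.

\begin{thm}\label{thm:main}
Let $B\in\R^{n\times n}$ be invertible, let $P\in[0,1]^n$, $s\ge\max\{1,\sum_iP_i\}$ and $0<\delta\le1/2$. Put $\lambda=\lceil\log_2(4s/\delta)\rceil$ and let $1\le r\le\lambda$ be an integer. There is a matrix $0\preceq M\preceq I$ with
\begin{align}\label{k}
\tr(I-M)\le k=k(s,r,\delta):=C_0\,r^2\lambda^2\,s\,(4s/\delta)^{1/r},
\end{align}
where $C_0$ is an absolute constant, that has the following property. If $S$ contains each index $i$ independently with probability $P_i$, then $S$ is $r$-separable for $(B,M)$ with probability at least $1-\delta$. The matrix $M$ is computed deterministically in $(2n)^{O(r)}\log(2\kappa(B))$ operations.
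\end{thm}

\begin{remark}
Operations are arithmetic operations and square roots on real numbers. We do not track rounding errors, and we have not optimized constants.
\end{remark}

\begin{remark}
Fix $\delta$. Up to logarithmic factors, $k$ is $s^2$ for $r=1$, as in \cite{CMS}, and it is $s^{3/2}$ for $r=2$. For $r=\lambda$ it is $O(s\log^4(2s))$, so nothing is gained by taking $r$ larger.
\end{remark}

\begin{remark}\label{rem:uniform}
Uniformly random supports of a fixed size $s_0$ are covered. Take $s=\min\{n,\,2s_0+8\log(1/\delta)\}$ and $P_i=s/n$. By the Chernoff bound the independent set has at least $s_0$ elements with probability $1-\delta$. In that case a random subset of it of size $s_0$ is uniformly distributed. So a uniform support is $r$-separable with probability at least $1-2\delta$.
\end{remark}

The tradeoff between the cluster size and the trace is sharp, up to powers of $r$ and $\log s$.

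\begin{prop}\label{prop:sharp}
Let $r\ge1$ and $s\ge8^r$. There are $n\ge s$ and an invertible $B\in\R^{n\times n}$ such that the following holds for the prior $P_i=s/n$. For every $0\preceq M\preceq I$ with $\tr(I-M)\le s^{1+1/r}/(32(r+1))$, the set $S$ is $r$-separable with probability at most $1/e$.
\end{prop}

\begin{proof}
Let $N=\lfloor s^{1+1/r}/(4(r+1))\rfloor$ and $n=N(r+1)$. Then $N\ge s^{1+1/r}/(8(r+1))$, so $n\ge s$ and $\tr(I-M)\le N/4$. Let $B$ be block diagonal with $N$ blocks of size $r+1$. Each block multiplies the all-ones vector by $\vartheta=1/(4\sqrt{r+1})$ and fixes its orthogonal complement.

At least $N/2$ diagonal blocks of $I-M$ have trace at most $1/2$. Call these blocks good. A vector $v$ supported on a good block satisfies $\|v\|_M^2\ge\frac12\|v\|_2^2$.

Suppose that $S$ contains a good block, and let $x$ be the indicator of that block. Then $\|Bx\|_M^2\le\vartheta^2(r+1)=1/16$. A partition into sets of size at most $r$ cuts the block into at least two pieces. A piece $U$ satisfies $\|Bx_U\|_2^2\ge|U|(1-|U|/(r+1))\ge1/2$. Hence the left side of (\ref{sep}) is at least $1/4$, and $S$ is not $r$-separable.

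Since $n^r\le s^{r+1}/4^r$, the probability that $S$ contains no good block is at most
\[
\exp\Big(-\frac N2\Big(\frac sn\Big)^{r+1}\Big)=\exp\Big(-\frac{s^{r+1}}{2(r+1)n^r}\Big)\le\exp\Big(-\frac{4^r}{2(r+1)}\Big)\le\frac1e.\qedhere
\]
\end{proof}

Independence can be replaced by a one-sided condition, at the cost of a factor $\log(n)/\delta$ in $s$.

\begin{cor}\label{cor:spread}
Let $n\ge2$, and let $B,P,s,\delta,r$ be as in Theorem \ref{thm:main}. There is a matrix $0\preceq M\preceq I$ with $\tr(I-M)\le k(Cs\log(n)/\delta,\,r,\,1/3)$, computable at the same cost, that has the following property. Every random set $S$ satisfying $\Prob(U\subset S)\le\prod_{i\in U}P_i$ for all $U$ is $r$-separable with probability at least $1-\delta$.
\end{cor}

\begin{proof}
We use the theorem of Park and Pham \cite{PP}, which provides an absolute constant $C_1\ge1$ with the following property. Let $\mathcal B$ be an increasing family of subsets of a ground set with at most $n^2$ elements. Suppose that a random subset of density $2C_1t\log n<1$ lies in $\mathcal B$ with probability less than $1/2$. Then there is a family $\mathcal G$ with $\sum_{G\in\mathcal G}t^{|G|}\le1/2$ such that each member of $\mathcal B$ contains a member of $\mathcal G$.

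Put $t=1/(\delta n)$ and $s'=4C_1s\log(n)/\delta$. If $2C_1t\log n\ge1$, then $n\le s'$ and we take $M=0$. Otherwise, form a ground set with $\lceil nP_i\rceil$ copies of each index $i$. It has at most $2ns$ elements. A random subset of density $2C_1t\log n$ projects to a random set of indices with independent inclusions and expected size at most $s'$. Let $M$ be given by Theorem \ref{thm:main} for this prior, with failure probability $1/3$.

The subsets whose projection is not $r$-separable form an increasing family, so they have a cover $\mathcal G$ as above, and $\emptyset\notin\mathcal G$. Lift $S$ to the ground set by choosing a uniformly random copy of each of its elements. The lift contains a given $G$ with probability at most $n^{-|G|}\le\delta t^{|G|}$. Summing over $\mathcal G$ finishes the proof.
\end{proof}

\subsection{Proof of Main Result}

{\bfseries Proof Roadmap.} The proof compares $S$ with an auxiliary random set $T$ that is about $L$ times denser.
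\begin{itemize}
\item \textit{Lemma \ref{lem:balance} -- Balancing}: We choose $M$ so that no fixed direction is typically close to the span of the columns in $T$.
\item \textit{Lemma \ref{lem:gas} -- Clusters}: Merging sets whose spans are correlated gives a canonical partition of $S$. Its parts are dominated by independently selected clusters.
\item \textit{Lemma \ref{lem:count} -- Counting Clusters}: This is the central step. If many clusters were correlated with one direction, that direction would be close to the span of $T$. This observation closes a recursion on the cluster size.
\item \textit{Lemma \ref{lem:weak} -- Weak Interactions}: The remaining correlations between the parts form a matrix of small norm.
\end{itemize}

{\bfseries Proof Notation.} Note that $\lambda\ge3$. Set
\[
\beta=(4s/\delta)^{1/r},\qquad p=2\lambda,\qquad\tau=\frac1{80p},\qquad\Lambda=\frac{40r^2}{\tau^2},\qquad L=4\beta\Lambda,
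\]
and choose $C_0$ so that $k=24Ls$. Call an index $i$ \emph{heavy} if $LP_i>1/16$, and \emph{light} otherwise. There are at most $16Ls$ heavy indices.

Fix a prime $\varrho\in[16n,32n]$, and for light $i$ put $\pi_i=\lceil\varrho LP_i\rceil/\varrho$. Then
\[
LP_i\le\pi_i\le1/8,\qquad\sum_i\pi_i\le2Ls.
\]
Let $h$ be a uniformly random polynomial of degree less than $4r$ over the field with $\varrho$ elements. Let $T$ be the set of light $i$ with $h(i)\in\{0,\dots,\varrho\pi_i-1\}$. Writing $\pi^U=\prod_{i\in U}\pi_i$, we have
\begin{align}\label{indep}
\Prob(U\subset T)=\pi^U\qquad\text{for every set $U$ of at most $4r$ light indices.}
\end{align}
An expectation over $T$ is an average of $\varrho^{4r}$ terms. Once $M$ is chosen, $\Pi_U$ denotes the orthogonal projection onto $E_U=\spn\{M^{1/2}b_i:i\in U\}$.

\begin{lemma}[Balancing]\label{lem:balance}
Within the stated number of operations one can compute $0\preceq M\preceq I$ such that
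\begin{align}\label{balance}
\tr(I-M)\le24Ls\qquad\text{and}\qquad\E\,\Pi_T\preceq\tfrac12I.
\end{align}
Moreover, $M^{1/2}b_i=0$ for heavy $i$, and the vectors $M^{1/2}b_i$ for light $i$ are linearly independent.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the orthogonal complement of the heavy columns. Project the light columns onto $\mathcal H$ and call the resulting matrix $\bar B$. It is a bijection onto $\mathcal H$. Its Gram matrix is a Schur complement of $B^TB$, so its singular values lie between $\sigma_0=\|B^{-1}\|^{-1}$ and $\|B\|$. For a positive definite operator $\Gamma$ on $\mathcal H$, define
\[
\Psi(\Gamma)=I+4\,\E\big[\bar B_T(\bar B_T^T\Gamma^{-1}\bar B_T)^{-1}\bar B_T^T\big],
\]
where $\bar B_T$ consists of the columns indexed by $T$, and an empty $T$ contributes zero. The map $\Psi$ preserves the semidefinite order. Hence the sequence $\Gamma_0=I$, $\Gamma_{t+1}=\Psi(\Gamma_t)$ is increasing.

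The operator $\Gamma_*=2\sigma_0^{-2}\bar B\bar B^T\succeq2I$ satisfies
\[
\Psi(\Gamma_*)=I+8\sigma_0^{-2}\bar B\operatorname{diag}(\pi)\bar B^T\preceq I+\tfrac12\Gamma_*\preceq\Gamma_*,
\]
so $\Gamma_t\preceq\Gamma_*$ for all $t$. Stop at the first $t$ with $\Gamma_{t+1}\preceq2\Gamma_t$, and put $\Gamma=\Gamma_t$. Every earlier step at least doubles the determinant, so $t\le n\log_2(2\kappa(B)^2)$.

Let $M=\Gamma^{-1}$ on $\mathcal H$ and $M=0$ on $\mathcal H^\perp$. Conjugating $\Gamma\preceq\Psi(\Gamma)\preceq2\Gamma$ by $\Gamma^{-1/2}$ gives
\[
I\preceq\Gamma^{-1}+4\,\E\,\Pi_T\preceq2I\qquad\text{on }\mathcal H.
\]
The upper bound gives $\E\,\Pi_T\preceq I/2$. The lower bound gives $\tr(I-\Gamma^{-1})\le4\,\E|T|\le8Ls$. Finally, $\dim\mathcal H^\perp\le16Ls$.
\end{proof}

Until the last step of the proof we discard the heavy indices, also from $S$. Two sets $U,V$ are \emph{linked} if $\|\Pi_U\Pi_V\|>\tau$. Sets that intersect are linked, and supersets of linked sets are linked. We define \emph{clusters} recursively: a singleton is a cluster, and so is the union of two disjoint linked clusters. Call a family of clusters \emph{admissible} if no two of its members are linked. For a cluster $U$, put
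\[
z_U=\prod_{i\in U}\frac{P_i}{1-P_i},\qquad q_U=\frac{z_U}{1+z_U}\le(2/L)^{|U|}\pi^U.
\]

\begin{lemma}[Clusters]\label{lem:gas}
Every set $S$ is the union of exactly one admissible family $\mathcal F(S)$. The random family $\mathcal F(S)$ can be coupled inside a family that contains each cluster $U$ independently with probability $q_U$.
\end{lemma}

\begin{proof}
For existence, start from the singletons and merge linked parts until none remain.

For uniqueness, let $\mathcal F$ be admissible with union $S$. We claim that every cluster $U\subset S$ lies in a single member of $\mathcal F$. This is clear for singletons. Otherwise $U$ is the union of two smaller linked clusters, and by induction each lies in a member of $\mathcal F$. These two members are linked, so they coincide. It follows that any two admissible families with union $S$ refine each other, and so they are equal.

Consequently $\Prob(\mathcal F(S)=\mathcal F)$ is proportional to $\prod_{U\in\mathcal F}z_U$ as $\mathcal F$ ranges over the admissible families. Subfamilies of admissible families are admissible. So, given which other clusters are present, $U$ is present with probability either $0$ or $q_U$. Revealing the clusters one at a time gives the coupling.
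\end{proof}

In what follows, sums over $U$ and $V$ run over clusters. For $1\le j\le2r$ define
\[
\mu_j=\Big\|\sum_{|U|=j}\pi^U\Pi_U\Big\|,\qquad\theta_j=\max_{|F|\le2r}\ \sum_{|U|=j,\ U\cap F\ne\emptyset}\pi^{U\setminus F},
\]
where $F$ ranges over arbitrary sets of light indices.

\begin{lemma}[Counting Clusters]\label{lem:count}
For $1\le j\le2r$,
\begin{align}\label{count}
\theta_j\le2r\Lambda^{j-1},\qquad\mu_j\le4r\Lambda^{j-1},\qquad\sum_{|U|=j}j\,\pi^U\le4rLs\,\Lambda^{j-1}.
\end{align}
\end{lemma}

\begin{proof}
We first show that $\mu_j\le2\theta_j$. Let $v$ be a unit eigenvector of $\sum_{|U|=j}\pi^U\Pi_U$ with eigenvalue $\mu_j$, and put $v_U=\Pi_Uv$. The random vector
\[
Z=\sum_{|U|=j}\mathbf 1\{U\subset T\}\,v_U
\]
lies in $E_T$. We have $\E Z=\mu_jv$ and $\sum_{|U|=j}\pi^U\|v_U\|_2^2=\mu_j$.

By (\ref{indep}), the indicators of $U\subset T$ and $V\subset T$ are uncorrelated if $U$ and $V$ are disjoint. Otherwise their covariance lies in $[0,\pi^{U\cup V}]$. Using $2|\langle v_U,v_V\rangle|\le\|v_U\|_2^2+\|v_V\|_2^2$, we get
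\[
\E\|Z-\mu_jv\|_2^2\le\sum_{|U|=j}\pi^U\|v_U\|_2^2\sum_{|V|=j,\ V\cap U\ne\emptyset}\pi^{V\setminus U}\le\mu_j\theta_j.
\]
On the other hand, since $Z\in E_T$, (\ref{balance}) gives
\[
\E\|Z-\mu_jv\|_2^2\ge\mu_j^2\,\E\|(I-\Pi_T)v\|_2^2\ge\mu_j^2/2.
\]
This proves $\mu_j\le2\theta_j$.

If $U$ and $V$ are linked, then $\tr(\Pi_U\Pi_V)>\tau^2$. Hence, for $|U|\le2r$ and $b\le2r$,
\begin{align}\label{links}
\sum_{|V|=b,\ V\text{ linked to }U}\pi^V\le\frac{|U|\,\mu_b}{\tau^2}\le\frac{4r\,\theta_b}{\tau^2}.
\end{align}
Now fix $F$ and $j\ge2$. A cluster of size $j$ that meets $F$ is a disjoint union of linked clusters $U$ and $V$, labeled so that $U$ meets $F$. Its weight in $\theta_j$ is $\pi^{U\setminus F}\pi^{V\setminus F}$. Fix $U$ of size $a$ and put $b=j-a$. The sum of $\pi^{V\setminus F}$ over the $V$ that meet $F$ is at most $\theta_b$. The sum over the other $V$ is bounded by (\ref{links}). Therefore
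\[
\theta_1\le2r,\qquad\theta_j\le\frac{5r}{\tau^2}\sum_{a=1}^{j-1}\theta_a\theta_{j-a}.
\]
This is the recursion for the Catalan numbers, and the Catalan number of index $j-1$ is at most $4^{j-1}$. Thus $\theta_j\le4^{j-1}(2r)^j(5r/\tau^2)^{j-1}=2r\Lambda^{j-1}$, and the bound on $\mu_j$ follows. Finally,
\[
\sum_{|U|=j}j\,\pi^U=\sum_i\pi_i\sum_{|U|=j,\ U\ni i}\pi^{U\setminus\{i\}}\le2Ls\,\theta_j.\qedhere
\]
\end{proof}

We now restrict attention to clusters of size at most $r$. Since $q_U\le(2/L)^{|U|}\pi^U$ and $2\Lambda/L\le1/2$, summing (\ref{count}) over $j\le r$ gives
\begin{align}\label{dilute}
\mu:=\Big\|\sum_Uq_U\Pi_U\Big\|\le\frac{16r}{L}\le\frac{\tau^2}{10r},\qquad\Theta:=\sum_Uq_U|U|\le16rs.
\end{align}
Let the columns of $Q_U$ be an orthonormal basis of $E_U$. Define a symmetric block matrix $X$, indexed by these clusters, by
\[
X_{UV}=\begin{cases}Q_U^TQ_V&\text{if $U$ and $V$ are not linked,}\\0&\text{otherwise.}\end{cases}
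\]
Its diagonal blocks vanish, and every block has norm at most $\tau$. For families $\eta,\eta'$ of clusters, let $X_{\eta\eta'}$ be $X$ with the block rows outside $\eta$ and the block columns outside $\eta'$ set to zero.

\begin{lemma}[Weak Interactions]\label{lem:weak}
If $\eta$ contains each cluster $U$ of size at most $r$ independently with probability $q_U$, then $\Prob(\|X_{\eta\eta}\|>1/2)\le\delta/2$.
\end{lemma}

\begin{proof}
For a random positive semidefinite matrix $Z$, write $\tn{Z}=(\E\tr Z^p)^{1/p}$. We use the following consequence of the matrix Rosenthal inequality \cite[Corollary 7.4]{MJCFT}. For independent positive semidefinite matrices $Z_i$ and $p\ge3$,
\begin{align}\label{ros}
\tn{\textstyle\sum_iZ_i}\le2\,\tn{\textstyle\sum_i\E Z_i}+4p\big(\textstyle\sum_i\tn{Z_i}^p\big)^{1/p}.
\end{align}

\emph{Deterministic bounds.} By (\ref{dilute}), every $U$ satisfies
\begin{align}\label{row}
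\sum_Vq_V\|Q_U^TQ_V\|_F^2=\tr\Big(\Pi_U\sum_Vq_V\Pi_V\Big)\le r\mu\le\tau^2/10.
\end{align}
Let $\Delta$ be block diagonal with blocks $q_UI$, and let $Y=\Delta^{1/2}X\Delta^{1/2}$. The matrix with blocks $\sqrt{q_Uq_V}\,Q_U^TQ_V$ for all pairs $U,V$ has norm $\mu$, and $Y$ is obtained from it by deleting the linked blocks. By the Schur test with the vector $(\sqrt{q_U})$, the deleted part has norm at most
\[
\max_U\sum_{V\text{ linked to }U}q_V\|Q_U^TQ_V\|\le\frac1\tau\cdot\frac{\tau^2}{10}.
\]
Hence $\|Y\|\le\tau$. Also $\|Y\|_F^2\le\Theta\tau^2$ by (\ref{row}). Therefore $\tn{Y^2}\le\Theta^{1/p}\tau^2$.

\emph{Sampling the rows.} Let $X_\eta$ be $X$ with the block rows outside $\eta$ set to zero. Its block column $V$ has squared norm at most $\rho_V=\sum_{U\in\eta}\|X_{UV}\|^2$. The summands are at most $\tau^2$, so (\ref{row}) and the scalar case of (\ref{ros}) give
\begin{align}\label{col}
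(\E\rho_V^p)^{1/p}\le\tau^2+4p\tau^2\le5p\tau^2.
\end{align}
Next, $\Delta^{1/2}X_\eta^TX_\eta\Delta^{1/2}$ is a sum over $U\in\eta$ of positive semidefinite matrices. The term for $U$ has rank at most $|U|$, and by (\ref{row}) its norm is at most $\tau^2/10$. The mean of the sum is $Y^2$, and its nonzero eigenvalues are those of $X_\eta\Delta X_\eta^T$. So (\ref{ros}) gives
\begin{align}\label{rows}
\tn{X_\eta\Delta X_\eta^T}\le\Theta^{1/p}(2+4p/10)\tau^2\le3p\,\tau^2\Theta^{1/p}.
\end{align}

\emph{Sampling the columns.} Let $\eta'$ be an independent copy of $\eta$, and let $G=X_{\eta\eta'}$. Given $\eta$, the matrix $GG^T$ is a sum over $V\in\eta'$ of positive semidefinite matrices of rank at most $|V|$ and norm at most $\rho_V$. Its conditional mean is $X_\eta\Delta X_\eta^T$. Apply (\ref{ros}) conditionally on $\eta$, and then use Minkowski's inequality with (\ref{col}) and (\ref{rows}):
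\[
\tn{GG^T}\le6p\,\tau^2\Theta^{1/p}+4p\Big(\sum_Vq_V|V|\,\E\rho_V^p\Big)^{1/p}\le25p^2\tau^2\Theta^{1/p}.
\]
In particular, $\E\|G\|^{2p}\le\Theta(5p\tau)^{2p}$.

\emph{Decoupling.} Let $J$ contain each cluster independently with probability $1/2$. Because the diagonal blocks vanish, $X_{\eta\eta}=4\,\E_J[X_{\eta\cap J,\,\eta\setminus J}]$. For fixed $J$, the matrix $X_{\eta\cap J,\,\eta\setminus J}$ has the distribution of a submatrix of $G$. Jensen's inequality gives $\E\|X_{\eta\eta}\|^{2p}\le\Theta(20p\tau)^{2p}=\Theta\,4^{-2p}$. By Markov's inequality,
\[
\Prob(\|X_{\eta\eta}\|>1/2)\le\Theta\,2^{-2p}\le16\lambda s\,2^{-4\lambda}\le4\lambda2^{-3\lambda}\,\delta\le\delta/2.\qedhere
\]
\end{proof}

{\bfseries Putting it all together.} Suppose that $S$ contains a cluster with more than $r$ elements. A smallest such cluster is the union of two clusters of size at most $r$, so its size is at most $2r$. Using $P_i\le\pi_i/L$ and (\ref{count}), this event has probability at most
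\[
\sum_{j=r+1}^{2r}L^{-j}\sum_{|U|=j}\pi^U\le4s\sum_{j>r}(4\beta)^{-(j-1)}\le\frac43\,s\beta^{-r}=\frac\delta3.
\]
So by Lemmas \ref{lem:gas} and \ref{lem:weak}, with probability at least $1-\delta$ all members of $\mathcal F=\mathcal F(S)$ have size at most $r$, and $\|X_{\mathcal F\mathcal F}\|\le\|X_{\eta\eta}\|\le1/2$.

On this event, let $x$ be supported on $S$, and write $M^{1/2}Bx_U=Q_Uc_U$ for $U\in\mathcal F$. No two members of $\mathcal F$ are linked, so
\[
\|Bx\|_M^2=\|c\|_2^2+c^TX_{\mathcal F\mathcal F}\,c,\qquad\|c\|_2^2=\sum_{U\in\mathcal F}\|Bx_U\|_M^2.
\]
This gives (\ref{sep}). The heavy indices of $S$ can now be restored as singletons, since they contribute zero to every term. Theorem \ref{thm:main} is proved. \qed

\section{Weighted $\ell_1$-Minimization over Clusters}\label{sec:recovery}

\subsection{Compressed Sensing and Regression}

Let $D\in\R^{d\times n}$ be any nonzero matrix. Let $\omega>0$ be a lower bound for the nonzero singular values of its column submatrices. Choose a square matrix $B$ with $B^TB=D^TD+\omega^2I$, and put $R=DB^{-1}$. Then $D=RB$ and $\|R\|\le1$.

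The number $\omega$ affects only the cost of computing $M$, through $\log(\|D\|/\omega)$. For an integer matrix one can take $\omega=\|D\|^{-n}$, because the product of the nonzero squared singular values of a submatrix is a positive integer. So for rational $D$ this logarithm is polynomial in the input size.

Let $P\in(0,1]^n$, and let $s,\delta,r,M,k$ be as in Theorem \ref{thm:main}. The matrix and trace bound of Corollary \ref{cor:spread} may be used instead. Assign to each set $U$ the weight
\[
w_U=\Big(\sum_{i\in U}\log\frac{4s}{\delta P_i}\Big)^{1/2}.
\]
For $f\in\R^d$ define
\begin{align}\label{norm}
\|f\|_P=\min\Big\{\sqrt k\,\|u\|_2+\sum_{U}w_U\|Bx^U\|_M\ :\ f=R(I-M)u+\sum_URMBx^U\Big\}.
\end{align}
Here $u\in\R^n$, $U$ ranges over all nonempty sets of size at most $r$, and each variable $x^U$ is supported on $U$. This is a norm on the range of $D$, and it is $+\infty$ elsewhere. For $r=1$ the sum in the objective is an ordinary weighted $\ell_1$ norm, with weights $w_{\{i\}}\|b_i\|_M$. The minimizations below are second-order cone programs of size $(2n)^{O(r)}$ times a polynomial in $m$ and $d$. They do not need to know the clusters.

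\begin{thm}\label{thm:rec}
Suppose that $S$ is $r$-separable for $(B,M)$, and put $k_S=k+w_S^2$.
\begin{enumerate}
\item[(i)] Let $A\in\R^{m\times d}$ have independent $N(0,1/m)$ entries. With probability at least $1-e^{-m/50}$, the following holds for every $x$ supported on $S$ and every $z$ with $\|z\|_2\le\epsilon$. If $y$ is given by (\ref{model}) and $\hat f$ minimizes $\|\tilde f\|_P$ subject to $\|A\tilde f-y\|_2\le\epsilon$, then
\[
\|\hat f-Dx\|_2\le8\epsilon+96\sqrt{k_S/m}\;\|Dx\|_2.
\]
\item[(ii)] Let $z\in\R^d$ satisfy $\E e^{\langle v,z\rangle}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. With probability at least $1-\delta$, the following holds for every $x$ supported on $S$. If $y=Dx+z$ and $\hat f$ minimizes $\frac12\|y-\tilde f\|_2^2+3\sigma\|\tilde f\|_P$, then
\[
\|\hat f-Dx\|_2^2\le18\,\sigma\sqrt{k_S}\;\|Dx\|_2.
\]
\end{enumerate}
\end{thm}

\begin{remark}
Under the prior, $\E\,w_S^2\le H+s\lambda\le H+k$. So $k_S=O(H+k)$ with any fixed probability below one. For $\epsilon=0$, part (i) then gives the measurement bound in the abstract.
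\end{remark}

\begin{remark}
In the setting of Theorem \ref{thm:cms}, fix $\delta$ and $r$. Part (ii) and Remark \ref{rem:uniform} replace (\ref{cms}) by
\[
\frac1m\|\hat f-Dx\|_2^2\le C_{r,\delta}\,\sigma\sqrt{\frac{s\log n+s^{1+1/r}\log^2(2s)}{m}}.
\]
Since $\hat f$ lies in the range of $D$, it equals $D\hat x$ for some $\hat x$, which need not be sparse.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
We bound the norm of the signal and the dual norm of the noise, and then apply two standard arguments.

\emph{The signal.} Let $f=Dx$. Replacing $x$ by the shortest vector on $S$ with the same image, we may assume that $\omega\|x\|_2\le\|f\|_2$. Then $\|Bx\|_2\le\sqrt2\|f\|_2$. In (\ref{norm}), take $u=Bx$, and take $x^U=x_U$ for the parts $U$ of the partition of $S$. The squared weights of the parts add up to $w_S^2$. By the Cauchy--Schwarz inequality and (\ref{sep}),
\begin{align}\label{signal}
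\|f\|_P\le\sqrt k\,\|Bx\|_2+\sqrt2\,w_S\|Bx\|_M\le3\sqrt{k_S}\,\|f\|_2.
\end{align}

\emph{The noise.} We have $\langle g,f\rangle\le\|g\|_*\|f\|_P$ on the range of $D$, where
\[
\|g\|_*=\max\Big\{\frac{\|(I-M)R^Tg\|_2}{\sqrt k},\ \max_U\frac{\|\Pi_UM^{1/2}R^Tg\|_2}{w_U}\Big\}.
\]
Let $g$ satisfy the hypothesis of (ii) with $\sigma=1$. For every matrix $F$ with $\|F\|\le1$,
\[
\Prob\big(\|Fg\|_2>\|F\|_F+\sqrt{2t}\big)\le e^{-t}
\]
by \cite{HKZ}. The first matrix in $\|g\|_*$ has Frobenius norm at most $\sqrt k$, and for it we take $t=k$. The matrix for $U$ has Frobenius norm at most $\sqrt{|U|}\le w_U$, and for it we take $t=w_U^2$. Thus
\begin{align}\label{noise}
\Prob(\|g\|_*>3)\le e^{-k}+\prod_i\Big(1+\frac{\delta P_i}{4s}\Big)-1\le\delta.
\end{align}
The function $\|\cdot\|_*$ is $1$-Lipschitz. For standard Gaussian $g$ it therefore has variance at most $1$, and its median is at most $3$. Hence $\E\|g\|_*\le4$.

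\emph{Part (i).} The set $\Omega=\{h:\|h\|_2=1,\ \|h\|_P\le\sqrt m/16\}$ has Gaussian width at most $\sqrt m/4$. By Gordon's theorem \cite{Gordon}, with probability at least $1-e^{-t^2/2}$ the infimum of $\sqrt m\|Ah\|_2$ over $\Omega$ is at least $m/\sqrt{m+1}-\sqrt m/4-t$. With $t=\sqrt m/5$ this gives $\|Ah\|_2\ge1/4$ on $\Omega$.

Let $h=\hat f-f$, which we may assume is nonzero. Then $\|Ah\|_2\le2\epsilon$ and $\|h\|_P\le2\|f\|_P$. If $h/\|h\|_2\in\Omega$, then $\|h\|_2\le8\epsilon$. Otherwise $\|h\|_2\le32\|f\|_P/\sqrt m$, and (\ref{signal}) applies.

\emph{Part (ii).} Optimality of $\hat f$ gives $\langle y-\hat f,f-\hat f\rangle\le3\sigma(\|f\|_P-\|\hat f\|_P)$. On the event $\|z\|_*\le3\sigma$, it follows that
\[
\|\hat f-f\|_2^2\le\langle z,\hat f-f\rangle+3\sigma(\|f\|_P-\|\hat f\|_P)\le6\sigma\|f\|_P.
\]
Now use (\ref{signal}) and (\ref{noise}).
\end{proof}

\subsection{Application to Prediction under an Unknown Distribution}

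Because the dictionary is arbitrary, it may be built from training and test points together. Let $(\xi,y)$ have any distribution with $\xi\in\R^n$, and let $\phi(t,y)$ be a loss that is convex and $1$-Lipschitz in $t$. For each set $S$, fix any vector $x(S)$ supported on $S$ with $\E\langle\xi,x(S)\rangle^2\le1$.

\begin{cor}\label{cor:learn}
Let $S$ be drawn from the independent prior $P$, and let $k=k(s,r,1/100)$. Suppose we are given $m$ labeled and $m$ unlabeled samples, all independent of each other and of $S$. One convex minimization over a ball of $\|\cdot\|_P$ produces predictions for the unlabeled samples. With probability at least $0.9$, their average loss exceeds that of $x(S)$ on the same samples by at most $C\sqrt{(H+k)/m}$.
\end{cor}

\begin{proof}
Pair each labeled sample with an unlabeled one, and order each pair at random. Let $D\in\R^{2m\times n}$ have the covariates as its rows, in this order. We may assume that $D\ne0$. Let
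\[
\mathcal K=\{f:\|f\|_P\le\rho\},\qquad\rho=3\sqrt{100(H+2k)\cdot200m}.
\]
By Theorem \ref{thm:main}, (\ref{signal}) and Markov's inequality for $k_S$ and $\|Dx(S)\|_2^2$, we have $Dx(S)\in\mathcal K$ with probability at least $0.97$. Let $\hat f$ minimize the loss on the labeled samples over $\mathcal K$. Its other $m$ entries are the predictions.

Put $\psi_j(f)=\phi(f_j,y_j)-\phi(0,y_j)$. When $Dx(S)\in\mathcal K$, the excess loss is at most
\[
\frac2m\sup_{f\in\mathcal K}\Big|\sum_{j=1}^m\varepsilon_j\big(\psi_{2j-1}(f)-\psi_{2j}(f)\big)\Big|,
\]
where $\varepsilon_j=\pm1$ records which member of pair $j$ is labeled. Given $D$ and all $2m$ labels, these signs are independent and uniform. By the contraction principle and the comparison of Rademacher with Gaussian averages \cite[Chapter 4]{LT}, the supremum has expectation at most $C\rho\,\E\|g\|_*\le4C\rho$. Markov's inequality completes the proof.
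\end{proof}

\section{Discussion}\label{sec:discussion}

For approximate recovery of the signal, a product prior on the support can take the place of every hypothesis on the dictionary. The resulting sample complexity is the entropy of the prior plus a term that is nearly linear in the sparsity. Two changes to weighted $\ell_1$-minimization make this possible. The weights depend on the dictionary as well as on the prior, and they are attached to small clusters as well as to single columns.

Two questions remain. First, our error bounds are proportional to $\|Dx\|_2$. We have not proved exact recovery from noiseless data, nor a regression error of order $\sigma^2k_S/m$. The argument cannot simply be repeated on the residual, because the residual is no longer supported on a set drawn from the prior. Second, the degree of the running time grows with $r$. Proposition \ref{prop:sharp} shows that large clusters are needed for the decomposition (\ref{sep}) when the trace is close to $s$, but it is not a computational lower bound. We do not know whether $H+s\log^{O(1)}(2s)$ measurements suffice in polynomial time.

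\end{document}
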